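\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{A Note on the Communication Needed to Attain the Rate of\\
Cubic Regularized Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks how many bits are needed to keep the $O(\epsilon^{-3/2})$ rate of the cubic-regularized Newton's method (CR). Two machines each hold a nonconvex function on $\R^d$ with Lipschitz gradient and Hessian, and they seek an $\epsilon$-stationary point of the sum. Inexact CR does this in $O(\epsilon^{-3/2})$ rounds with $O(d^2)$ bits per round. We prove that no method can do so with fewer bits. For fixed smoothness constants and initial gap, small $\epsilon$, and $d/\log d\gtrsim\epsilon^{-3/2}$, every randomized protocol that finishes in $O(\epsilon^{-3/2})$ rounds must exchange $\Omega(d^2\epsilon^{-3/2})$ bits. Neither the content of the messages nor the local computation is restricted. In the same regime, messages of $B$ bits with $d\le B\le d^3$ force $\Omega(\min\{\epsilon^{-7/4},(d^2/B)^{1/5}\epsilon^{-3/2}\})$ rounds. The threshold $B=\Theta(d^2)$ is sharp, whereas the exponent $1/5$ may not be.
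\end{abstract}

\section{Introduction}

For a nonconvex function $f$ on $\R^d$ with Lipschitz Hessian, the cubic-regularized Newton's method (CR) of \citet{NP06} finds a point with $\nm{\nabla f(x)}\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations. Its inexact form uses approximations $g_i$ and $H_i$ of the gradient and the Hessian:
\begin{equation}\label{eq:cr}
\text{(Inexact CR):}\quad s_{i+1}\in\argmin_{s\in\R^d}\ g_i^\top s+\frac12s^\top H_is+\frac M6\nm s^3,\qquad x_{i+1}=x_i+s_{i+1}.
\end{equation}
\citet{CGT11} kept the rate with errors controlled by the step about to be taken. \citet{WZLL18} showed that the step already taken can be used instead:
\begin{equation}\label{eq:cond}
\nm{H_i-\nabla^2f(x_i)}\le\alpha\nm{s_i},\qquad \nm{g_i-\nabla f(x_i)}\le\beta\nm{s_i}^2 .
\end{equation}

The tolerance in \eqref{eq:cond} is known in advance, and it has the same order as the change of the Hessian over one step. It can therefore be met by sending a coarsely quantized correction. Suppose that
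\begin{equation}\label{eq:problem}
f=f_1+f_2,
\end{equation}
where $f_1$ and $f_2$ are held by two machines. Then \eqref{eq:cond} costs $O(d^2)$ bits per iteration on average. Exchanging gradients costs only $d$ numbers per iteration, but optimal gradient methods take order $\epsilon^{-7/4}$ iterations \citep{LL23,Zhou26,Zhang26}. Many studies aim at second-order rates with short messages, by compressing Hessians \citep{ADA21,FedNL} or by reusing them \citep{DCJ23,ABSZ25}, and the quadratic cost of distributed CR is pointed out again by \citet{Ag26}. This raises the question of whether some weaker inexact condition, or some different algorithm, keeps the rate of CR with $o(d^2)$ bits per round.

The main contribution of this note is a negative answer, valid when $d/\log d\gtrsim\epsilon^{-3/2}$. Any protocol that matches the rate of CR must exchange $\Omega(d^2\epsilon^{-3/2})$ bits. Up to a constant, this is one fresh bit for every Hessian entry in every iteration. We also bound the number of rounds that shorter messages must lose.

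Earlier lower bounds do not give this conclusion. The oracle bounds of \citet{CDHS20} and \citet{Zhou26}, and the gradient--Hessian tradeoffs of \citet{Wu26}, hide directions from the algorithm. A machine that holds a whole function sees such directions and can transmit them. The bit lower bounds of \citet{TL87}, \citet{VWW20}, \citet{AK21} and \citet{Gh24} concern convex problems and do not grow polynomially in $1/\epsilon$. The closest work is that of \citet{AS15}, also for convex problems. They bound the number of rounds under a span assumption on the algorithm, prove an unrestricted $\Omega(d^2)$ bound for one round, and ask for unrestricted bounds with many rounds.

Our hard function contains a sequence of ill-conditioned linear systems whose matrices are slowly replaced. Solving one system unlocks the right-hand side of the next. Several ingredients come from earlier work. Splitting a chain between two machines is due to \citet{AS15}, and reading a stiff chain through a mild nonlinearity follows \citet{Zhou26}. The round-by-round analysis is modeled on pointer chasing \citep{NW93}. Hidden paths were embedded in continuous potentials by \citet{HY17} and \citet{BR20}. The new steps are a bound for chasing a vector through random rotations, and a composition in which the cost of every new set of matrices must be paid again.

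\textbf{Notation:} $\nm\cdot$ is the Euclidean norm or the induced operator norm, and $\nm\cdot_F$ is the Frobenius norm. We write $D(\cdot\|\cdot)$, $I(\cdot\,;\cdot)$ and $\mathcal W_2$ for relative entropy, mutual information and the quadratic Wasserstein distance, with natural logarithms. The Gaussian law $\mathcal N(0,\mathbf I/n)$ on $\R^n$ is denoted by $\gamma$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Main Result}

We consider the following functions and protocols.

\begin{Assumption}\label{as:f}
Each of $f_1,f_2:\R^d\to\R$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and their sum satisfies $f(0)-\inf f\le\Delta$.
\end{Assumption}

\begin{Assumption}\label{as:p}
In each round, machine 1 sends a bit string and machine 2 replies. A message is any measurable function of the sender's function, the earlier messages and a shared random seed. Given the seed and the history, the possible messages form a prefix-free set. The protocol stops within $R$ rounds and $W$ bits in total, and one machine then outputs a point $x$. For every pair satisfying Assumption~\ref{as:f}, $\nm{\nabla f(x)}\le\epsilon$ holds with probability at least $2/3$.
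\end{Assumption}

The bounds depend on the iteration count of CR and on a condition number,
\[
N\triangleq\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},\qquad \kappa\triangleq\frac{L_1}{\sqrt{L_2\epsilon}} .
\]

\begin{Theorem}\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $N\ge C$, $\kappa\ge C$, $d\ge2$ and $d\ge CN\log d$. Then every protocol satisfying Assumption~\ref{as:p} obeys the following statements.
\begin{enumerate}
\item[(a)] If $W\le d^4$, then $R\ge cN$.
\item[(b)] If $1\le\lambda\le c\min\{\sqrt\kappa,d^{1/5}\}$ and $R\le\lambda N$, then $W\ge c\,d^2N/\lambda^4$.
\item[(c)] If every message has at most $B$ bits, where $d\le B\le d^3$, then
\[
R\ge cN\max\Big\{1,\ \min\big\{\sqrt\kappa,\ (d^2/B)^{1/5}\big\}\Big\}.
\]
\end{enumerate}
\end{Theorem}

A quantized version of inexact CR gives the matching upper bound.

\begin{Theorem}\label{th:upper}
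Let Assumption~\ref{as:f} hold and $N\ge1$. A deterministic protocol finds $x$ with $\nm{\nabla f(x)}\le\epsilon$ and $\nabla^2f(x)\succcurlyeq-\sqrt{L_2\epsilon}\,\mathbf I$ using $O(N)$ rounds and $O(d^2(N+\log(2+\kappa)))$ bits. With messages of at most $d^2$ bits, it takes $O(N+\log(2+\kappa))$ rounds.
\end{Theorem}

To interpret the two theorems, fix $\Delta,L_1,L_2$ and let $\epsilon\to0$, with $d\ge CN\log d$ and $d\le B\le d^3$. The optimal number of rounds is then $O(\epsilon^{-3/2})$ \emph{if and only if} $B=\Omega(d^2)$, and it is never of smaller order. If $B\le d^2\kappa^{-5/2}$, the lower bound becomes
\[
cN\sqrt\kappa=c\,\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4},
\]
which is the iteration count of the gradient method of \citet{LL23}. This range contains all messages of $d\,\mathrm{polylog}(d)$ bits.

The proof of Theorem~\ref{th:lower} rests on four lemmas. The first is known. It is Talagrand's inequality on a manifold of positive curvature \citep{OV00}, applied to $SO(n)$, whose Ricci curvature in the Frobenius metric is $(n-2)/4$ \citep{Me19}.

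\begin{Lemma}[\citealp{OV00}]\label{lem:tal}
Let $n\ge3$, and let $U\in SO(n)$ be random. There is a coupling of $U$ with a Haar distributed $U'$ such that $\E\nm{U-U'}_F^2\le\frac8{n-2}D(\law(U)\|\mathrm{Haar})$.
\end{Lemma}

The second lemma says that $q$ rounds cannot carry a fresh vector through $2q+1$ rotations, unless a constant amount per matrix entry has been learned. The background $\cF$ may come from arbitrarily many earlier rounds.

\begin{Lemma}\label{lem:chain}
Let $n\ge24$ and $k=2q+1$. Let the data $X$ of machine 1 and $Y$ of machine 2, including private coins, be independent given a public variable $\cF$. Let $U_1,\dots,U_k$ be unconditionally independent Haar matrices in $SO(n)$, where $U_j$ is part of $X$ for even $j$ and of $Y$ for odd $j$. Both machines receive $v\sim\gamma$, independent of $(\cF,X,Y)$, and they run $q$ rounds with transcript $\Pi$. Then $w=U_k\cdots U_1v$ satisfies
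\[
\E\,\mathcal W_2^2\big(\law(w\mid\cF,v,\Pi,X),\gamma\big)\le C\Big(\frac{I(U_1,\dots,U_k;\cF,v,\Pi)}{n^2}+\frac1n\Big).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Since $\E(\nm v-1)^2\le2/n$, we may add $\nm v$ to $\cF$ and take $v$ uniform on the unit sphere. Put $I_j=I(U_j;\cF,v,\Pi,U_{<j})$. By the chain rule, $\sum_jI_j$ is the mutual information in the statement. Let $M_1,\dots,M_{2q}$ be the messages, and note that $M_{j-1}$ is sent by the owner of $U_j$.

We split $w_j=U_j\cdots U_1v$ as $a_j+\xi_j$, where $a_j\perp\xi_j$ and $a_j$ is determined by a history $\cH_j$. Start with $\cH_0=\cF$, $a_0=0$ and $\xi_0=v$. Given stage $j-1$, let $\Sigma_{j-1}=\E[\xi_{j-1}\xi_{j-1}^\top\mid\cH_{j-1}]$. Let $E_{j-1}$ be the projection onto its eigenvectors with eigenvalue above $8/n$, and let $P_j$ be the projection onto the span of these eigenvectors and $a_{j-1}$. Define
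\[
\cH_j=(\cH_{j-1},U_{j-1},M_{j-1},U_jP_j),\qquad a_j=U_jP_jw_{j-1},\qquad \xi_j=U_j(\mathbf I-P_j)\xi_{j-1},
\]
where $U_0$ stands for $v$ and $M_0$ is empty. Apart from $v$, every item added to the history is a function of earlier items and of the data of one machine. Hence $X$ and $Y$ are independent given each $\cH_j$.

Since $\tr\Sigma_{j-1}\le1$, we have $\rank P_j\le n/8+1$. Given $\cH_j$, the matrix $U_j$ lies in a coset that is isometric to $SO(n-\rank P_j)$. By the chain rule, its expected relative entropy with respect to the uniform law on this coset is at most $I_j$. Lemma~\ref{lem:tal} couples it with a matrix $U_j'$ that is uniform on the coset given $\cH_j$, so that
\[
J_j\triangleq\E[(U_j-U_j')^\top(U_j-U_j')\mid\cH_j]\quad\text{satisfies}\quad\E\tr J_j\le\frac{32I_j}{3n}.
\]
Given $\cH_{j-1}$, the variable $U_{j-1}$ is independent of $(M_{j-1},U_j)$. The conditional law of $U_j$, and thus $J_j$, is therefore a function of $(\cH_{j-1},M_{j-1},U_jP_j)$. In particular, $J_j$ is independent of $\xi_{j-1}$ given $\cH_{j-1}$. For $\xi_j'=U_j'(\mathbf I-P_j)\xi_{j-1}$ we obtain
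\begin{equation}\label{eq:ej}
\E\nm{\xi_j-\xi_j'}^2=\E\tr\big(J_j(\mathbf I-P_j)\Sigma_{j-1}(\mathbf I-P_j)\big)\le\frac8n\E\tr J_j\le\frac{86I_j}{n^2}.
\end{equation}

Let $\mu_j=\E[\nm{E_j\xi_j}^2\mid\cH_j]$, so that $\mu_0=0$ and $\rank E_j\le n\mu_j/8$. For $j\ge1$ and given $\cH_j$, the vector $\xi_j'$ is uniform on a sphere of radius at most one in a subspace of dimension at least $3n/4$. Thus $\E[\nm{E_j\xi_j'}^2\mid\cH_j]\le\mu_j/6$, and
\[
\E\mu_j\le\tfrac13\E\mu_j+2\,\E\nm{\xi_j-\xi_j'}^2 .
\]
Moreover, $\Sigma_ja_j=0$ gives $\nm{a_{j+1}}^2=\nm{a_j}^2+\nm{E_j\xi_j}^2$. Together with \eqref{eq:ej}, this yields
\begin{equation}\label{eq:mass}
\E\nm{a_k}^2=\sum_{j<k}\E\mu_j\le\frac C{n^2}\sum_jI_j,\qquad \frac{\E\rank P_k}n\le\frac1n+\frac C{n^2}\sum_jI_j .
\end{equation}

Given $\cH_k$, generate $g=g_\parallel+g_\perp\sim\gamma$, with $g_\parallel$ in the range of $U_kP_k$ and with $g_\perp$ in the uniformly distributed direction of $\xi_k'$. Since $1-\nm{\xi_k'}\le\nm{a_k}$,
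\[
\nm{w-g}\le2\nm{a_k}+\nm{\xi_k-\xi_k'}+2\nm{g_\parallel}+\big|\nm g-1\big| .
\]
By \eqref{eq:ej} and \eqref{eq:mass}, the claimed bound holds for $\law(w\mid\cH_k)$. This law equals $\law(w\mid\cH_k,X)$, because $U_k$ belongs to machine 2. Finally, $(\cH_k,X)$ determines $(\cF,v,\Pi,X)$, and $\mathcal W_2^2$ is convex.
\end{proof}

The third lemma shows that a long list hides a planted entry.

\begin{Lemma}\label{lem:plant}
Let $\mathsf L$ be a list of $M$ independent samples from a law $\nu$. Let $G(\mathsf L)\in[0,1]$ have mean $a>0$, and let $a'(y)$ be its mean after a uniformly chosen entry is replaced by $y$. Then, for every $\vartheta>0$,
\[
\nu\{y:a'(y)<(1-\vartheta)a\}\le\vartheta^{-1}\sqrt{\log(1/a)/M}.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
The law with density $G/a$ has relative entropy at most $\log(1/a)$ with respect to $\nu^{\otimes M}$. The average of its $M$ marginals has density $a'/a$. By superadditivity and convexity, this average has relative entropy at most $\log(1/a)/M$ with respect to $\nu$. Pinsker's inequality gives the claim.
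\end{proof}

\textbf{The random data.} We next construct the hard instance. Let $k=2q+1\ge k_0$, where $k_0$ is a large universal constant, and let $T\ge1$ be an integer. Set
\begin{equation}\label{eq:par}
m=k^2,\quad n=\Big\lfloor\frac d{8k}\Big\rfloor,\quad \ell=\lceil100\log d\rceil,\quad\text{and assume}\quad k^5\le d,\quad 1+T(2\ell+1)\le\frac d2 .
\end{equation}
In particular, $d$ is large, $T\le d$ and $n\ge d^{4/5}/16\ge k^4/16$. There are $T$ \emph{steps}, and step $t$ belongs to \emph{epoch} $e(t)=\lceil t/m\rceil$. Each epoch $e$ has its own independent Haar matrices $U_{e,1},\dots,U_{e,k}\in SO(n)$. Machine 1 holds the collection $X$ of all $U_{e,j}$ with even $j$, and machine 2 holds the collection $Y$ of those with odd $j$.

A \emph{label} is an element of $\{\pm\ell^{-1/2}\}^\ell$, and $x\circ y$ denotes $\sqrt\ell$ times the entrywise product. Fix a label $c_0$. Draw independent uniform labels $c_t,r_t$ for $1\le t\le T$, and independent $v_0,\dots,v_T\sim\gamma$. We call $c_t$ the $t$-th \emph{key}. Let $\sigma=1/100$, and define $\sigma_1>0$ by $(1-\sigma_1^2)^k=1-\sigma^2$, so that $\sigma_1^2\ge\sigma^2/k$. With independent $g_{t,j}\sim\gamma$, put
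\[
w_{t,0}=v_{t-1},\qquad w_{t,j}=\sqrt{1-\sigma_1^2}\,U_{e(t),j}w_{t,j-1}+\sigma_1g_{t,j},\qquad u_t=w_{t,k}.
\]
Writing $O_t=U_{e(t),k}\cdots U_{e(t),1}$, we have
\begin{equation}\label{eq:u}
u_t=\sqrt{1-\sigma^2}\,O_tv_{t-1}+\sigma\tilde g_t,
\end{equation}
where $\tilde g_t\sim\gamma$ is independent of the matrices and of $v_{t-1}$.

The machines receive these variables only inside three lists per step. Each list consists of independent decoys, with one uniformly chosen entry replaced by a planted entry. The components of a decoy are independent: its labels $c,r$ are uniform, and its vectors $u,v$ have law $\gamma$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
List & Owner & Length & Entry & Planted entry\\
\midrule
$\mathcal A_t$ & machine 1 & $\lceil \exp(\ell/10)\rceil$ & $(c,r)$ & $(c_t,r_t)$\\
$\mathcal L_t$ & machine 1 & $\lceil \exp(n/10)\rceil$ & $(u,c)$ & $(u_t,c_t)$\\
$\mathcal B_t$ & machine 2 & $\lceil \exp(\ell/10)\rceil$ & $(c,r,v)$ & $(c_t,\,r_t\circ c_{t-1},\,v_t)$\\
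\bottomrule
\end{tabular}
\end{center}
Machine 2 also receives $v_0$. We call the data \emph{regular} if the following hold for every $t$.
\begin{itemize}
\item The first components in $\mathcal A_t$ and $\mathcal B_t$ are pairwise at least $1/2$ apart, except for the two planted copies of $c_t$.
\item The vectors in $\mathcal L_t$ are pairwise at least $1/2$ apart.
\item The vectors $v$ in $\mathcal B_t$, and also $v_0$ and $\tilde g_t$, have norm at most $2$.
\end{itemize}
A ball of radius $1/2$ has probability at most $\exp(-0.3\ell)$ for a uniform label and at most $\exp(-0.3n)$ under $\gamma$. Also, $\gamma\{\nm v>2\}\le\exp(-cn)$. By a union bound, the data are regular with probability at least $0.99$.

\textbf{The potential.} The variables are a clock $\tau\in\R$, key registers $h_1,\dots,h_T\in\R^\ell$, and two work registers $z^0,z^1\in(\R^n)^{k+1}$. For $z=(z_0,\dots,z_k)$, let $y_0=z_0$, $y_k=z_k$ and $y_j=\sqrt k\,z_j$ for $0<j<k$. Define
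\[
Q_e(z)=\frac k2\sum_{j=1}^k\nm{y_j-U_{e,j}y_{j-1}}^2,\qquad \tilde Q_e(z)=\frac{Q_e(z)}{1+\nm z^2/m^2},
\]
and note that $0\preccurlyeq\nabla^2Q_e\preccurlyeq4m\mathbf I$. Step $t$ uses the register $z^{e(t)\bmod2}$, whose first and last blocks we call $\mathrm{in}_t$ and $\mathrm{out}_t$.

The solution of $(\mathbf I+\nabla^2Q_e)z=(v,0,\dots,0)$ has the form $y_j=\rho_jU_{e,j}\cdots U_{e,1}v$. With weights $\omega_0=\omega_k=1$ and $\omega_j=1/k$ otherwise, the scalars $\rho_j$ satisfy
\[
k(\rho_{j-1}-\rho_j)=\sum_{i\ge j}\omega_i\rho_i\quad(1\le j\le k),\qquad\sum_{i=0}^k\omega_i\rho_i=1 .
\]
They are thus positive and decreasing, with $\rho_{j-1}\le(1+2/k)\rho_j$ and $\rho_0\ge1/3$. Hence $\rho\triangleq\rho_k\ge1/23$.

We fix the following $C^3$ functions, whose derivatives of orders one to three are bounded by universal constants.
\begin{itemize}
\item $\phi(h)=(1-16\nm h^2)_+^4$. The radial cutoff $\zeta:\R^n\to[0,1]$ equals $1$ for $\nm x\le1/8$ and $0$ for $\nm x\ge1/4$.
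\item $S$ is a radial map, in any dimension, with $S(x)=x$ for $\nm x\le3$, $\nm S\le4$ and $\nm{\nabla S}\le1$.
\item $A$ equals $0$ up to $-1/8$ and $1$ from $9/8$ on, with $A'>0$ in between.
\item $\chi,\psi:\R\to[0,1]$ equal $1$ on $[-1/4,1/4]$ and $[-1,1/4]$, and are supported in $(-1/2,1/2)$ and $(-5/4,1/2)$, respectively.
\item $V$ is convex, vanishes on $[1/2,T+1/2]$, and has $|V'|=1$ outside $(0,T+1)$.
\end{itemize}
Let $\eta$ be a small and $\Lambda$ a large universal constant. Put $K_0=1$ and, for $1\le t\le T$,
\[
K_t=\phi(h_t-c_t)^2,\qquad\Gamma_t=\sum_{(u,c)\in\mathcal L_t}\zeta(\mathrm{out}_t/\rho-u)\,c .
\]
For $0\le t\le T$, put
\[
\Psi_t=\Lambda\big(1+A(\tau-t)\big)+\chi(\tau-t-1)\ip{v_t,S(\mathrm{in}_{t+1})}+\eta\chi(\tau-t)\ip{c_{t-1},S(h_{t-1})}.
\]
Here and below, terms that refer to step $T+1$ or to a register $h_t$ with $t\le0$ are zero. The potential is
\begin{align}
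F={}&\Lambda V(\tau)+\frac\Lambda2\sum_{t=0}^TA(\tau-t)+\frac{\nm{z^0}^2+\nm{z^1}^2}2+\sum_e\psi\Big(\frac\tau m-e\Big)\tilde Q_e(z^{e\bmod2})\nonumber\\
&+\eta\sum_{t=1}^T\Big(\frac12\nm{h_t}^2-\chi(\tau-t)\ip{\Gamma_t,S(h_t)}\Big)-\sum_{t=0}^TK_t\Psi_t .\label{eq:F}
\end{align}
In words, $F$ decreases along the clock only while the current key is in its register. Near $\tau=t$, key $t-1$ feeds $v_{t-1}$ into the linear system, and the solution selects key $t$ from $\mathcal L_t$. Key $t$ in turn restores key $t-1$, which rules out stationary points at the handover. The idle work register changes its matrices over a time of order $m$, so the Hessian stays Lipschitz.

Neither machine knows the products $K_t\Psi_t$ for $t\ge1$. To split them, we add variables $p_t\in\R^{1+\ell}$ and define
\begin{align*}
\alpha_t&=\sum_{(c,r)\in\mathcal A_t}\phi(h_t-c)\,(1,r),\\
\beta_t&=\sum_{(c,r,v)\in\mathcal B_t}\phi(h_t-c)\Big(\Lambda(1+A(\tau-t))+\chi(\tau-t-1)\ip{v,S(\mathrm{in}_{t+1})},\ \eta\chi(\tau-t)\,r\circ S(h_{t-1})\Big).
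\end{align*}
For regular data, $\ip{\alpha_t,\beta_t}=K_t\Psi_t$, because only the planted bumps overlap and $\ip{r,(r\circ c)\circ y}=\ip{c,y}$. Moreover, $\nm{\alpha_t+\beta_t}\le3\Lambda$. With $\bar S(p)=2\Lambda S(p/(2\Lambda))$, let $\hat f$ be obtained from $F$ by replacing each $-K_t\Psi_t$, $t\ge1$, with
\begin{equation}\label{eq:split}
\Big[\tfrac12\nm{p_t}^2-\ip{\bar S(p_t),\alpha_t}+\tfrac12\nm{\alpha_t}^2\Big]+\Big[-\ip{\bar S(p_t),\beta_t}+\tfrac12\nm{\beta_t}^2\Big].
\end{equation}
Let $\hat f_2$ consist of the second brackets, the term $-\Psi_0$, and the terms of \eqref{eq:F} that come from odd $j$ in $Q_e$. Let $\hat f_1=\hat f-\hat f_2$. Each machine can form its own function. By \eqref{eq:par} there are at most $d$ variables, and the functions do not depend on any remaining coordinates.

\begin{Lemma}\label{lem:land}
There are universal constants $\eta,k_0,\Lambda,C_*,c_*>0$ such that the following statements hold for regular data.
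\begin{enumerate}
\item[(a)] Each of $\hat f_1,\hat f_2$ has a $C_*m$-Lipschitz gradient and a $C_*$-Lipschitz Hessian, and $\hat f(0)-\inf\hat f\le C_*T$.
\item[(b)] Every point with $\nm{\nabla\hat f}\le c_*$ satisfies $\nm{h_T-c_T}<1/4$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
We first prove (a). An epoch term equals $m^3\psi(\tau/m-e)\,G(z/m)$, where $G(y)=Q_e(y)/(m(1+\nm y^2))$ has universally bounded derivatives of orders zero to three. Its second and third derivatives are therefore $O(m)$ and $O(1)$. The same holds for each machine's share, and at most two epochs are active at any $\tau$.

The bumps within a list do not overlap, so every term indexed by $t$ has second and third derivatives of order one. Near a given $\tau$, all but $O(1)$ of these terms depend only on their own pair $(h_t,p_t)$. The bounds thus hold for their sum as well. Finally, there are $O(T)$ terms, and each is $O(1)$ at the origin and at least $-C$ everywhere.

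We next prove (b). Since $\nm{\nabla\bar S}\le1$, a small gradient in $p_t$ gives $\nm{p_t}\le3\Lambda+c_*$. Hence $\bar S$ is the identity nearby, and locally
\[
\hat f=F+\frac12\sum_t\nm{p_t-\alpha_t-\beta_t}^2 .
\]
The vector $(p_t-\alpha_t-\beta_t)_t$ is the gradient in $p$, so its norm is at most $c_*$. The Jacobian of $(\alpha_t+\beta_t)_t$ has bounded norm, by the locality argument above. It therefore suffices to consider a point with $\nm{\nabla F}\le c'$, for a small universal $c'$. We choose $\eta$, $k_0$, $\Lambda$ and $c'$ in this order. In the rest of this proof, $C$ does not depend on them.

\emph{The work registers are bounded.} The function $\tilde Q_e$ is nondecreasing along rays, and at most one factor $\chi(\tau-t)$ is nonzero. For either register $z$, we get $\ip{z,\nabla_zF}\ge\nm z^2-(2+C\eta)\nm z$. Thus $\nm z\le3$. It follows that $\tilde Q_e(z)\le Cm$, and so
\begin{equation}\label{eq:clock}
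\Big|\partial_\tau F-\Lambda V'(\tau)-\Lambda\sum_{t=0}^TA'(\tau-t)\big(\tfrac12-K_t\big)\Big|\le C .
\end{equation}

\emph{Every key is on or off.} We have $\Psi_t\ge\Lambda/2$ and
\[
\nabla_{h_t}F=\eta h_t-\eta\nabla S(h_t)^\top G_t-\Psi_t\nabla K_t,\qquad G_t\triangleq\chi(\tau-t)\Gamma_t+\chi(\tau-t-1)K_{t+1}c_t ,
\]
where $\nm{G_t}\le1$. This forces $\nm{h_t}\le3$ and $\nm{\nabla K_t}\le C/\Lambda$. The norm $\nm{\nabla K_t}$ is bounded below by a positive constant when $K_t\in[0.01,0.99]$. For large $\Lambda$, every key is thus either \emph{on}, meaning $K_t>0.99$, or \emph{off}, meaning $K_t<0.01$.

Taking the inner product with $h_t-c_t$ and using $\ip{\nabla K_t,h_t-c_t}\le0$, we also obtain $\nm{h_t-c_t}\le\nm{G_t-c_t}+c'/\eta$. With $c'\le\eta/100$, this shows that
\begin{equation}\label{eq:pull}
\nm{G_t-c_t}\le0.01\quad\Longrightarrow\quad\text{key $t$ is on.}
\end{equation}

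\emph{For $1\le t\le T$ and $|\tau-t|\le1/4$, keys $t-1$ and $t$ are in the same state.} Suppose that key $t$ is on. If $t\ge2$, then $G_{t-1}=K_tc_{t-1}$, and key $t-1$ is on by \eqref{eq:pull}. Key $0$ is always on.

Conversely, suppose that key $t-1$ is on. On the register $z$ of step $t$, only the epoch $e=e(t)$ is active, and its weight is one. Since $\nm z\le3$, we have $\nm{\nabla\tilde Q_e(z)-\nabla Q_e(z)}\le C/m$. Therefore
\[
\nm{(\mathbf I+\nabla^2Q_e)z-K_{t-1}(v_{t-1},0,\dots,0)}\le c'+C(\eta+1/m),
\]
and we obtain
\[
\nm{\mathrm{out}_t/\rho-u_t}\overset{\text{(i)}}\le23\big(c'+C(\eta+1/m)\big)+\nm{K_{t-1}O_tv_{t-1}-u_t}\overset{\text{(ii)}}\le\frac18,
\]
where (i) uses $\nabla^2Q_e\succcurlyeq0$ and $\rho\ge1/23$, and (ii) uses \eqref{eq:u}, which bounds the last norm by $0.05$. Hence $G_t=\Gamma_t=c_t$, and key $t$ is on by \eqref{eq:pull}.

\emph{The last key is on.} Let $\bar a>0$ be the minimum of $A'$ on $[0,1]$. The sum in \eqref{eq:clock} has at most two nonzero terms. If it has two, they belong to keys $t-1$ and $t$ with $|\tau-t|<1/8$, so they have the same sign. On $[0,T+1]$, the sum therefore has absolute value at least $0.49\bar a$.

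For $\tau\le1/2$, only key $0$ contributes, and both the sum and $V'$ are nonpositive. For $\tau\ge T+1/2$, only key $T$ contributes, and both are nonnegative if that key is off. So if key $T$ were off, then $|\partial_\tau F|\ge\Lambda\min\{0.49\bar a,1\}-C>c'$ whatever the value of $\tau$. This is a contradiction. Thus $K_T>0$, which means $\nm{h_T-c_T}<1/4$.
\end{proof}

With these lemmas in hand, we turn to the lower bound.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $r=\sqrt{C_*\epsilon/(c_*L_2)}$ and $f_i(x)=(\epsilon r/c_*)\hat f_i(x/r)$. Take
\[
T=\lfloor(c_*/C_*)^{3/2}N\rfloor\qquad\text{and}\qquad k^2\le\kappa\sqrt{c_*/C_*}.
\]
By Lemma~\ref{lem:land}, regular data give a pair that satisfies Assumption~\ref{as:f}, and an $\epsilon$-stationary point yields $h_T$ with $\nm{h_T-c_T}<1/4$. The last condition in \eqref{eq:par} follows from $d\ge CN\log d$.

In one additional round, let the machine that holds the output announce a label $\hat c$ nearest to $h_T$. A machine whose function violates the smoothness bounds acts as if it held the zero function. Fixing the seed, we obtain a deterministic protocol with $R+1$ rounds and $W'=W+\ell$ bits such that
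\begin{equation}\label{eq:succ}
\Prob\big(\nm{\hat c-c_T}<1/2\big)\ge0.6 .
\end{equation}
We extend it by empty rounds. We show that \eqref{eq:succ} is impossible, for a small universal $\delta$, in each of the cases
\[
\text{(A)}\ \ R+1\le T\ \text{ and }\ W\le d^4,\qquad\qquad\text{(B)}\ \ R+1\le Tq/2\ \text{ and }\ W\le\delta n^2T/m .
\]
Note that $W\le d^4$ in case (B) as well.

\textbf{Step 1: an auxiliary process that plants the entries late.}
Let $\theta_0=v_0$ and $\theta_t=(w_{t,1},\dots,w_{t,k},c_t,r_t,v_t)$. Suppose that the lists of steps $1,\dots,t$ carry their planted entries and that all later lists contain only decoys. For a transcript prefix $\pi$, let $a_t(\pi)$ be the probability, over the decoys and the planted positions, that machine 1 is consistent with $\pi$. Define $b_t(\pi)$ in the same way for machine 2. Then $a_t$ depends only on $X$ and the planted entries of machine 1 up to step $t$, and $b_t$ depends only on $(Y,\theta_{\le t})$. Given $(X,Y,\theta)$, the true protocol produces $\pi$ with probability $a_T(\pi)b_T(\pi)$.

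The auxiliary process draws $(X,Y,\theta)$ from the same law and generates a transcript in $T$ \emph{phases}. In phase $t$, machine 1 extends $\pi$ by a message $M$ with probability $a_{t-1}(\pi M)/a_{t-1}(\pi)$, and machine 2 does the same with $b_{t-1}$. A machine whose denominator vanishes sends a fixed admissible message. After phase $T$, any remaining rounds use $a_T$ and $b_T$. Let $\pi_t$ be the transcript at the end of phase $t$, including its number of rounds, and let $\cF_t=(\theta_{\le t},\pi_1,\dots,\pi_t)$.

It remains to say when phase $t$ ends. Let $W_0=\lceil\delta n^2\rceil$, and consider the \emph{unstopped} phase, which runs for $q$ rounds. Let $\Pi_{t,i}$ be its first $i$ rounds, cut off after $W_0$ bits. Let $\varphi_{t,i}$ be the density of $\law(u_t\mid\cF_{t-1},X,\Pi_{t,i})$ with respect to $\gamma$. The actual phase ends after the first round $i\ge1$ at which one of the following holds:
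\[
i=q,\qquad\text{the phase has used more than $W_0$ bits},\qquad\varphi_{t,i}(u_t)>\exp(n/100).
\]

Two properties follow from this definition.
\begin{itemize}
\item The triple $(c_t,r_t,v_t)$ is independent of $(X,Y,\cF_{t-1},\pi_t,w_{t,1},\dots,w_{t,k})$, because it is not used before the end of phase $t$.
\item $X$ and $Y$ are independent given $\cF_t$. Indeed, each factor in the joint density of $(X,Y,\cF_t)$ involves only one of them. This is true of the Gaussian transitions, of the message probabilities, and of the stopping rule, which depends only on $(X,\cF_t)$.
\end{itemize}
In Steps 2 and 3, all probabilities refer to the auxiliary process.

\textbf{Step 2: the auxiliary process is close to the true one.}
Given $(X,Y,\theta)$, a full transcript determines its phases. By telescoping, its true probability is its auxiliary probability multiplied by
\begin{equation}\label{eq:ratio}
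\prod_{t=1}^T\frac{a_t(\pi_t)\,b_t(\pi_t)}{a_{t-1}(\pi_t)\,b_{t-1}(\pi_t)},
\end{equation}
provided that no factor vanishes. The $t$-th factor is the effect of three successive plantings, into $\mathcal A_t$, $\mathcal L_t$ and $\mathcal B_t$. Let $\vartheta=1/(300T)$, and call a planting \emph{bad} if it multiplies the owner's consistency probability by less than $1-\vartheta$. Call it \emph{degenerate} if that probability is below $\exp(-d^5)$ beforehand.

Suppose that a planting at step $t$ is degenerate and that no earlier planting is bad. The same telescoping shows that, given $(X,Y,\theta)$, this value of $\pi_t$ has probability at most $2\exp(-d^5)$. There are at most $d^22^{W'}$ values of $\pi_t$. Summing over these values and over $t$, the event has probability at most $2d^32^{W'}\exp(-d^5)$.

For a nondegenerate planting into a list of length $M$, Lemma~\ref{lem:plant} shows that the bad entries have measure at most $300d^{7/2}/\sqrt M$ under the decoy law. For $\mathcal A_t$ and $\mathcal B_t$, the bad set is determined by $(X,Y,\cF_{t-1},\pi_t)$. Given these variables, the planted entry has exactly the decoy law. Since $M\ge d^{10}$, these $2T$ plantings contribute at most $600/\sqrt d$ in total.

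Now consider $\mathcal L_t$, and suppose that the phase ends after round $i$. Let $Z_i$ be the set of $u$ for which $(u,c_t)$ is bad, and take $Z_i$ empty in the degenerate case. Then
\[
\gamma(Z_i)\le\varepsilon_1\triangleq2^\ell\cdot300d^{7/2}\exp(-n/20).
\]
This set is determined by $X$, the earlier planted entries of machine 1 including $(c_t,r_t)$, and the transcript up to the message of machine 1 in round $i$. The reply in round $i$ does not affect it.
\begin{itemize}
\item If $i=1$, these variables together with $Y$ are independent of $v_{t-1}$. Given them, $u_t$ has law $\gamma$ by \eqref{eq:u}. So $\Prob(u_t\in Z_1)\le\varepsilon_1$.
\item If $i\ge2$, the phase did not end after round $i-1$. Hence $\Pi_{t,i-1}$ was not cut off, and $\varphi_{t,i-1}(u_t)\le\exp(n/100)$. Given $(\cF_{t-1},X,\Pi_{t,i-1})$, the next message of machine 1 and $(c_t,r_t)$ are independent of $u_t$. So the probability of reaching round $i$ with $u_t\in Z_i$ is at most $\exp(n/100)\varepsilon_1$.
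\end{itemize}
These plantings contribute at most $Tq\exp(n/100)\varepsilon_1$ in total.

All three contributions tend to zero as $d$ grows, since $n\ge d^{4/5}/16$. For large $k_0$, no planting is bad with probability at least $0.99$. In that case \eqref{eq:ratio} is at least $(1-\vartheta)^{3T}\ge0.99$. Consequently, every event $\mathcal E$ determined by $(X,Y,\theta)$ and the transcript satisfies
\begin{equation}\label{eq:transfer}
\Prob_{\rm true}(\mathcal E)\ge0.99\,\big(\Prob_{\rm aux}(\mathcal E)-0.01\big).
\end{equation}

\textbf{Step 3: in case (B), most phases last $q$ rounds.}
Let $\mathbf U_e=(U_{e,1},\dots,U_{e,k})$. We first bound the information revealed over the whole run:
\begin{align*}
\sum_eI(\mathbf U_e;\cF_T)&\overset{\text{(i)}}\le I(X,Y;\cF_T)=\sum_{t=1}^T\Big[I(X,Y;\theta_t\mid\cF_{t-1})+I(X,Y;\pi_t\mid\cF_{t-1},\theta_t)\Big]\\
&\overset{\text{(ii)}}\le Tkn\log(1/\sigma_1)+W'+T\log q,
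\end{align*}
where (i) holds because the $\mathbf U_e$ are independent. For (ii), each Gaussian transition has expected relative entropy $n\log(1/\sigma_1)$ with respect to $\gamma$, and $(\pi_1,\dots,\pi_T)$ takes at most $2^{W'}q^T$ values.

Put $I_t=I(\mathbf U_{e(t)};\cF_{t-1},\Pi_{t,q})$. Then $I_t\le I(\mathbf U_{e(t)};\cF_T)+W_0+1$. Each epoch has at most $m$ steps, so
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^TI_t\le k^3n\log(1/\sigma_1)+\frac{mW'}T+m\log q+W_0+1\le3\delta n^2 .
\end{equation}
The last inequality uses (B) and $n\ge k^4/16$, and it holds once $k_0$ is large in terms of $\delta$.

Apply Lemma~\ref{lem:chain} to the unstopped, truncated phase $t$. The vector is $v_{t-1}$, and the background is $\cF_{t-1}$ with $v_{t-1}$ removed. The hypotheses hold by the two properties in Step 1. We obtain
\[
\E\,D\big(\law(u_t\mid\cF_{t-1},X,\Pi_{t,q})\,\big\|\,\gamma\big)\overset{\text{(i)}}\le\frac n{2\sigma^2}\E\,\mathcal W_2^2\big(\law(O_tv_{t-1}\mid\cF_{t-1},X,\Pi_{t,q}),\gamma\big)\le C\Big(\frac{I_t}n+1\Big),
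\]
where (i) follows from \eqref{eq:u}, the joint convexity of $D$, and the formula for two Gaussians of equal covariance.

Let $\mathcal E_t$ be the event that $\varphi_{t,i}(u_t)>\exp(n/100)$ for some $i\le q$. If $u_t$ is replaced by an independent sample from $\gamma$, Markov's inequality bounds its probability by $q\exp(-n/100)\le\exp(-n/200)$. Any two laws satisfy $P(\mathcal E)\le(D(P\|P')+1)/\log(1/P'(\mathcal E))$. Hence
\[
\Prob(\mathcal E_t)\le C\Big(\frac{I_t}{n^2}+\frac1n\Big).
\]
A phase with fewer than $q$ rounds either has $\mathcal E_t$ or uses more than $W_0$ bits. The latter happens at most $W'/W_0$ times. By \eqref{eq:avg}, the expected fraction of such short phases is at most
\[
C\Big(3\delta+\frac1n\Big)+\frac1m+\frac\ell{\delta n^2}\le\frac1{20},
\]
if we first take $\delta$ small and then $k_0$ large. With probability at least $0.9$, half of the phases are therefore full, and $\pi_T$ contains at least $Tq/2$ rounds.

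\textbf{Step 4: completing the proof.}
Every phase has at least one round. In both (A) and (B), it follows that $\pi_T$ contains the announcement $\hat c$ with probability at least $0.9$. In the auxiliary process, $c_T$ is independent of $\pi_T$, and so
\[
\Prob_{\rm aux}\big(\nm{\hat c-c_T}\ge1/2\big)\ge0.9-\exp(-0.3\ell).
\]
By \eqref{eq:transfer}, the true probability exceeds $0.8$, which contradicts \eqref{eq:succ}.

Statement (a) follows from the impossibility of (A), with $k$ the least odd integer that is at least $k_0$. For (b), take an odd $k\in[C'\lambda,C'\lambda+2]$, where the constant $C'\ge k_0$ is so large that $Tq/2\ge\lambda N+1$. The assumed range of $\lambda$ gives $k^5\le d$ and $k^2\le\kappa\sqrt{c_*/C_*}$. Since (B) is impossible,
\[
W>\delta n^2T/k^2\ge c\,d^2N/\lambda^4 .
\]
For (c), put $\lambda=c''\min\{\sqrt\kappa,(d^2/B)^{1/5}\}$ with a small constant $c''$. If $\lambda\ge1$ and $R\le\lambda N$, then $W\le2B\lambda N\le2(c'')^5d^2N/\lambda^4$, which contradicts (b). If $\lambda<1$, then either $R>N$, or $W\le2d^3N\le d^4$ and (a) applies.
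\end{proof}

It remains to prove the upper bound. The argument combines the analysis of \citet{WZLL18}, the fixed tolerance of \citet{XRM17}, and quantization of differences as in \citet{ADA21}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Rescale so that $L_2=\epsilon=1$, $\Delta=N$ and $L_1=\kappa$. We use the following code in a normed space of dimension $D$. Suppose that the receiver knows the sender's point $y$ to within distance $b$. Fix a maximal $a$-separated set, and color it so that points within distance $2(a+b)$ have different colors. By comparing volumes, $(C(1+b/a))^D$ colors suffice. The sender transmits the color of a point of the set within distance $a$ of $y$. This takes $O(D\log(2+b/a))$ bits, after which both machines know that point.

Let $r=1/9$. At $x_i$, each machine uses this code to send its Hessian with error $r/2$ in operator norm and its gradient with error $r^2/2$. Both machines form the sums $H_i$ and $g_i$, and compute the same step \eqref{eq:cr} with $M=12$. They stop at the first step with $\nm{s_{i+1}}\le r$ and output $x_{i+1}$. Until then, \eqref{eq:cond} holds for $i\ge1$ with $\alpha=\beta=1$.

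By Lemma 3 of \citet{WZLL18}, the step $s=s_{i+1}$ satisfies $g_i+H_is=-6\nm ss$ and $H_i\succcurlyeq-6\nm s\mathbf I$, and its model value is at most $-\nm s^3$. The Hessian of $f$ is $2$-Lipschitz. If $\nm s\le r$, we obtain $\nm{\nabla f(x_{i+1})}\le9r^2\le1$ and $\nabla^2f(x_{i+1})\succcurlyeq-9r\mathbf I=-\mathbf I$. Otherwise,
\[
f(x_{i+1})-f(x_i)\le-3\nm s^3+\tfrac13\nm s^3+r^2\nm s+\tfrac r2\nm s^2\le-\nm s^3 .
\]
The steps before the last one thus satisfy $\sum_i\nm{s_i}^3\le N$, and there are $O(N)$ of them.

For $i\ge1$, the previous messages predict the sender's Hessian and gradient to within $O(1+\nm{s_i}^2)$. The round then costs $O(d^2\log(2+\nm{s_i}))=O(d^2\nm{s_i}^3)$ bits, which sums to $O(d^2N)$. At $x_0=0$, each Hessian has norm at most $\kappa$. Each gradient is within $\nm{\nabla f(0)}\le2\sqrt{\kappa N}$ of the negative of the receiver's gradient. The first round therefore costs $O(d^2\log(2+\kappa)+d\log(2+\kappa N))$ bits. Cutting the messages into pieces of $d^2$ bits proves the last claim.
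\end{proof}

\section{Conclusion}

We determined the bandwidth at which two machines can attain the rate of CR when $d/\log d\gtrsim\epsilon^{-3/2}$. It is $\Theta(d^2)$ bits per round, so the cost of maintaining the inexact condition \eqref{eq:cond} is optimal up to a constant among all randomized protocols. Two questions remain open. The first is to remove the condition on the dimension. The second is to find the exact loss at intermediate bandwidths. We prove a loss of $(d^2/B)^{1/5}$ up to the first-order limit $\sqrt\kappa$, while the gradient--Hessian tradeoff of \citet{ABSZ25} suggests the exponent $1/3$.

\end{document}
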